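# Optimal performance guarantees with local reference values for minimizing nonsupermodular nonsubmodular functions on a matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known greedy guarantees for minimizing an increasing set function $f$ over the bases of a matroid measure the error from $f(\emptyset)$ or $f(V)$. We ask what can be guaranteed when the output $S$ is compared with each base $O$ using only the nearby values $f(S\cap O)$ and $f(S\cup O)$. We determine the optimal constants in the value oracle model for every submodularity ratio $\gamma>0$ and curvature $\alpha<1$. If $\gamma\ge1-\alpha$, the greedy algorithms are optimal, with their usual roles exchanged: the reverse greedy attains $1/(\gamma(1-\alpha))$ from below. If $\gamma<1-\alpha$, a local search does strictly better and is optimal up to an arbitrarily small tolerance. For submodular maximization with total curvature $c$, the optimal constant is $1-c/2$, in contrast with the usual $1-c/e$.

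## 1. Introduction

Actuator placement and task allocation lead to the minimization of an increasing set function, neither submodular nor supermodular, over the bases of a matroid. Karaca, Tihanyi and Kamgarpour [1] proved that the forward and reverse greedy solutions $S^{\mathsf f}$ and $S^{\mathsf r}$ of this problem satisfy

$$
\frac{f(S^{\mathsf f})-f(\emptyset)}{f(S^*)-f(\emptyset)}\le\frac1{\gamma(1-\alpha)},
\qquad
\frac{f(V)-f(S^{\mathsf r})}{f(V)-f(S^*)}\ge\frac{1-\alpha}{1+(1-\gamma)(1-\alpha)},
\tag{1}
$$

where $S^*$ is optimal. They also point out a weakness of such bounds. The values $f(\emptyset)$ and $f(V)$ can be far from the value of any base, and then the bounds say little. The first bound charges the algorithm for elements that it correctly selected, and the second for elements that it correctly rejected. This suggests replacing $\emptyset$ by $S\cap O$ and $V$ by $S\cup O$ when the output $S$ is compared with a base $O$. Which constants can an efficient algorithm then guarantee?

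Earlier optimality results use the global references. Sviridenko, Vondrák and Ward [2] obtained the optimal ratio $1-c/e$ for submodular maximization with curvature $c$, and Iyer, Jegelka and Bilmes [3] treated submodular minimization. Pedramfar and Aggarwal [4] recently found the optimal maximization ratios in terms of a diminishing-returns ratio and a strong curvature, both for arbitrary queries and for queries restricted to bases.

Local references have appeared in positive results. For modular objectives, our requirement is that of a certified algorithm [5, 6]. The related notion of perturbation stability was extended to submodular functions in [7], with thresholds for two specific algorithms. Local maxima of a submodular function $\phi$ on a matroid satisfy $2\phi(A)\ge\phi(A\cup B)+\phi(A\cap B)$ [8]. We are not aware of earlier work that determines the best constants with such references over all polynomial-query algorithms.

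We give three results. Theorem 1 shows that each greedy algorithm has a local guarantee with the reference usually associated with the other. Theorem 2 improves on both when $\gamma<1-\alpha$. Theorem 3, the main result, shows that any further improvement takes exponentially many queries, even under a cardinality constraint and with all sets available as queries. The results cover every nonnegative combination of the two references.

Section 2 formulates the problem. Section 3 analyzes the algorithms, Section 4 proves the lower bound, and Section 5 compares the guarantees.

## 2. Preliminaries

### 2.1. Properties of set functions and set constraints

Let $V$ be a ground set of size $n$, and write $\rho_j(S)=f(S+j)-f(S)$. Fix $\gamma\in(0,1]$ and $\alpha\in[0,1)$, and put

$$a=1-\alpha,\qquad b=1/\gamma .$$

We exclude the modular case $a=b=1$.

**Definition 1.** The class $\mathcal C(a,b)$ consists of the increasing functions $f:2^V\to\mathbb R$ such that

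$$
a\,\rho_j(S)\le\rho_j(R)\le b\,\rho_j(S)\qquad\text{for all } S\subseteq R\subseteq V-j. \tag{2}
$$

These are the functions with submodularity ratio at least $\gamma$ and curvature at most $\alpha$ in the sense of [1]. They are submodular if $b=1$ and supermodular if $a=1$. We write $w_j=\rho_j(\emptyset)$, $w(S)=\sum_{j\in S}w_j$, $\overline w=\max_jw_j$ and $\underline w=\min_jw_j$.

The matroid on $V$ has rank $N$. We use the following exchange property.

**Lemma 1** (Brualdi [9]). *For any bases $S$ and $O$, there is a bijection $\pi:S\setminus O\to O\setminus S$ such that $S-s+\pi(s)$ is a base for every $s\in S\setminus O$.*

### 2.2. Problem formulation

We minimize $f\in\mathcal C(a,b)$ over the bases, given a value oracle and an independence oracle. For bases $S$ and $O$, define

$$
\begin{aligned}
u&=f(S)-f(S\cap O), & v&=f(O)-f(S\cap O),\\
u'&=f(S\cup O)-f(O), & v'&=f(S\cup O)-f(S).
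\end{aligned}
$$

The error of $S$ relative to $O$ is

$$\Delta=f(S)-f(O)=u-v=u'-v'.$$

Telescoping and applying (2) with the empty set gives

$$
a\,w(S\setminus O)\le u,u'\le b\,w(S\setminus O),\qquad a\,w(O\setminus S)\le v,v'\le b\,w(O\setminus S). \tag{3}
$$

**Definition 2.** For $\mu,\nu\ge0$, a base $S$ is *$(\mu,\nu)$-local* if $\Delta\le\mu v+\nu v'$ for every base $O$.

The cases $\nu=0$ and $\mu=0$ read, respectively,

$$
f(S)-f(S\cap O)\le\kappa_\cap\,[f(O)-f(S\cap O)],\qquad \kappa_\cap=1+\mu, \tag{4}
$$

$$
f(S\cup O)-f(S)\ge\kappa_\cup\,[f(S\cup O)-f(O)],\qquad \kappa_\cup=\frac1{1+\nu}. \tag{5}
$$

By monotonicity, they imply the same bounds with $f(\emptyset)$ and $f(V)$ as references. Inequality (4) says more: whichever part of $S$ has already been installed, the rest of $S$ is a $\kappa_\cap$-approximate completion of it. An optimal base is $(0,0)$-local, so the only obstacle is computational.

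The answer will be expressed through

$$
d=\min\Big\{b-a,\ \frac{b-a^3}{1+a^2}\Big\}. \tag{6}
$$

The second term is strictly smaller exactly when $ab>1$, that is, when $\gamma<1-\alpha$. We will show that the boundary of the attainable guarantees is the line

$$
a\mu+(b-d)\nu=d. \tag{7}
$$

## 3. Algorithms

### 3.1. Greedy algorithms and their performance guarantees

The forward greedy starts from $\emptyset$. Among the elements whose addition preserves independence, it repeatedly adds one that increases $f$ the least. The reverse greedy starts from $V$. Among the elements whose removal leaves a superset of a base, it repeatedly removes one that decreases $f$ the most. Both stop at size $N$.

**Theorem 1.** *Let $f\in\mathcal C(a,b)$.*

1. *The reverse greedy solution satisfies (4) with $\kappa_\cap=b/a$.*
2. *The forward greedy solution satisfies (5) with $\kappa_\cup=a/b$.*
3. *A base minimizing $w$ is $(\mu,\nu)$-local whenever $\mu+\nu\ge b/a-1$.*

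*Proof.* Let $S$ be the solution in question and $O$ any base. Write $S\setminus O=\{s_1,\dots,s_k\}$ and $o_i=\pi(s_i)$, with $\pi$ from Lemma 1.

For the reverse greedy, let $X_i\supseteq S+o_i$ be the current set just before $o_i$ is removed. The set $X_i-s_i$ contains the base $S-s_i+o_i$, so $s_i$ was also a candidate for removal. Hence

$$
\rho_{s_i}\big((S\cap O)\cup\{s_1,\dots,s_{i-1}\}\big)
\le\tfrac1a\rho_{s_i}(X_i-s_i)
\le\tfrac1a\rho_{o_i}(X_i-o_i)
\le\tfrac ba\rho_{o_i}\big((X_i\cap O)-o_i\big).
$$

The middle inequality is the greedy choice, and the others follow from (2). The left-hand sides sum to $u$. Taken in order of removal, the right-hand sides telescope from $O$ down to $S\cap O$ and sum to $(b/a)v$.

For the forward greedy, let $S_i\subseteq S-s_i$ be the current set just before $s_i$ is added. The set $S_i+o_i$ is independent, so

$$
\rho_{s_i}(O\cup S_i)\le b\rho_{s_i}(S_i)\le b\rho_{o_i}(S_i)\le\tfrac ba\rho_{o_i}(S\cup\{o_1,\dots,o_{i-1}\}).
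$$

Summing in order of addition gives $u'\le(b/a)v'$.

Finally, if $S$ minimizes $w$, then $w(S\setminus O)\le w(O\setminus S)$. By (3), $u\le(b/a)v$ and $u'\le(b/a)v'$. Thus $\Delta\le(b/a-1)\min\{v,v'\}$. ∎

The use of singleton weights in part 3 is standard; see, for example, [3]. When $ab\le1$, the line (7) is $\mu+\nu=b/a-1$, so part 3 attains all of it.

**Proposition 1.** *The constants in parts 1 and 2 are tight for every $(a,b)$. Moreover, the forward greedy need not satisfy (4) with $\kappa_\cap=b/a$.*

*Proof.* Let $\chi_j$ indicate that $j$ belongs to the argument of $f$. Ties are broken adversarially.

For part 1, let $V=\{s,o,z_1,z_2\}$ with bases $\{s\}$ and $\{o\}$. Put $z=(\chi_{z_1}+\chi_{z_2})/2$ and

$$f=\chi_o\big(1+(b-1)z\big)+\tfrac ba\chi_s\big(1-(1-a)z\big)+\tfrac baz .$$

Condition (2) is immediate for $s$ and $o$. Twice the derivative of $z_i$ is $\frac ba+(b-1)\chi_o-\frac ba(1-a)\chi_s\ge1$. Along a chain it rises by at most $b-1$, and it can fall only by $\frac ba(1-a)$ from a value of at least $\frac ba$. So (2) holds. At $V$, removing $s$ or $o$ saves $b$, and removing $z_i$ saves $b-\frac12$. The reverse greedy may therefore return $\{s\}$, with $u=b/a$ and $v=1$.

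For part 2, take the bases $\{s,i\}$ and $\{o,i\}$ on three elements, and

$$f=\chi_s\big(1+(b-1)\chi_i\big)+\chi_o\big(1-(1-a)\chi_i\big)+2\chi_i .$$

The same check gives (2). The forward greedy may select $s$ first, and then $u'=b$ and $v'=a$.

For the last claim, let $a=1<b$. A base takes one element from each of $\{s_1,o_1\}$, $\{s_2,o_2\}$ and $\{i\}$. The function

$$f=\chi_{s_1}+\chi_{o_1}+\chi_{o_2}+(b-1)\chi_{s_1}\chi_{o_2}+b(\chi_{s_2}+\chi_i)+b(b-1)\chi_{s_2}\chi_i$$

lies in $\mathcal C(1,b)$. The forward greedy may select $s_1,s_2,i$ in this order. Against $O=\{o_1,o_2,i\}$, we get $u/v=(1+b^2)/2>b$. ∎

### 3.2. Local search and the performance guarantee

Suppose now that $ab>1$. We run a local search on $f$ plus a multiple of $w$. Searching on an auxiliary objective is the approach of [10], and the use of a modular term to exploit curvature comes from [2].

> **Algorithm 1: Local search with a modular term**
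>
> **Input:** function $f$, matroid, coefficient $\lambda\in[a^2,b/a]$, tolerance $\eta>0$.
>
> 1. Put $g=f+\lambda w$ and choose any base $S$.
> 2. While some base $S-s+o$ satisfies $g(S-s+o)<g(S)-a\eta$, replace $S$ by it.
> 3. Return $S$.

**Theorem 2.** *Let $ab>1$ and $f\in\mathcal C(a,b)$. Algorithm 1 stops after at most $2bN\overline w/(a^2\eta)$ exchanges. For every base $O$, its output satisfies*

$$
\Delta\le\mu_\lambda v+\nu_\lambda v'+\eta\,|O\setminus S|,
\qquad
\mu_\lambda=\frac{\lambda-a^2}{a^2+\lambda a/b},\quad
\nu_\lambda=\frac{1-\lambda a/b}{a^2+\lambda a/b}.
$$

*As $\lambda$ ranges over $[a^2,b/a]$, the pair $(\mu_\lambda,\nu_\lambda)$ covers the part of the line (7) with $\mu,\nu\ge0$.*

*Proof.* On bases, $g-f(\emptyset)$ lies between $0$ and $(b+\lambda)N\overline w\le2bN\overline w/a$. This bounds the number of exchanges.

Let $s_i$ and $o_i$, for $i\le k$, be as in the proof of Theorem 1. At termination,

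$$
\rho_{s_i}(S-s_i)+\lambda w_{s_i}\le\rho_{o_i}(S-s_i)+\lambda w_{o_i}+a\eta. \tag{8}
$$

Condition (2) gives

$$
\begin{aligned}
\rho_{s_i}(S-s_i)&\ge a\,\rho_{s_i}\big((S\cap O)\cup\{s_1,\dots,s_{i-1}\}\big),\\
\rho_{o_i}(S-s_i)&\le\tfrac1a\,\rho_{o_i}\big(S\cup\{o_1,\dots,o_{i-1}\}\big).
\end{aligned}
$$

Sum (8) over $i$, and use $w(S\setminus O)\ge u'/b$ and $w(O\setminus S)\le v/a$ from (3). This yields

$$au+\tfrac\lambda bu'\le\tfrac1av'+\tfrac\lambda av+a\eta k.$$

Multiplying by $a$ and substituting $u=v+\Delta$ and $u'=v'+\Delta$, we obtain

$$(a^2+\lambda a/b)\Delta\le(\lambda-a^2)v+(1-\lambda a/b)v'+a^2\eta k.$$

The guarantee follows on dividing by the coefficient of $\Delta$.

Since $b-a^3-d=a^2d$, we have

$$a(\lambda-a^2)+(b-d)(1-\lambda a/b)=d\,(a^2+\lambda a/b).$$

Hence $(\mu_\lambda,\nu_\lambda)$ lies on (7). It depends continuously on $\lambda$, with $\mu_{a^2}=0$ and $\nu_{b/a}=0$. ∎

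The two losses of a factor $a$ in this proof parallel the analyses of stationary points in [11] and of swap local search in [4].

**Corollary 1.** *Fix $a,b$ with $ab>1$, and let $\varepsilon>0$. With $O(N^2/\varepsilon)$ exchanges, the error term in Theorem 2 is at most $\varepsilon\overline w$. If $\underline w>0$, then $O(N\overline w/(\varepsilon\underline w))$ exchanges make it at most $\varepsilon\min\{v,v'\}$.*

*Proof.* Take $\eta=\varepsilon\overline w/N$ in the first case. In the second, take $\eta=\varepsilon a\underline w$ and use (3). ∎

## 4. A matching lower bound

**Theorem 3.** *Let $\mu,\nu\ge0$ satisfy $a\mu+(b-d)\nu<d$. There is $c_0>0$ such that the following holds for infinitely many $n$, on the uniform matroid of rank $n/2$. For every randomized algorithm making at most $e^{c_0n}$ value queries, there is $f\in\mathcal C(a,b)$ with all $w_j=1$ such that, with probability at least $1-e^{-c_0n}$, the output base $S$ satisfies*

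$$\Delta\ge\mu v+\nu v'+c_0n$$

*for some optimal base $O$.*

We hide a set of cheap elements and a set of expensive elements, using the indistinguishability argument of the symmetry gap method [12]. The base-query lower bound of [4] is the closest construction. It also starts from a two-variable function whose partial derivatives agree at the typical point, but it relies on forbidding queries at sets of other sizes. Here the hidden sets form a small fraction of $V$. This costs nothing against a local guarantee, and it lets us make queries of very different sizes uninformative.

We need two lemmas. The first describes how the hidden sets interact. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Partial derivatives below are right derivatives.

**Lemma 2.** *There are a number $h$ between $1$ and $ab$, strictly so if $ab\ne1$, and a Lipschitz function $G$ on $[-1,1]^2$ with the following properties, where $E(x,y)=G(x,y)-h(x+y)$.*

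1. *The derivatives $G_x$ and $G_y$ lie in $[a,b]$. If $z\le z'$ coordinatewise, so do the ratios $G_x(z')/G_x(z)$ and $G_y(z')/G_y(z)$.*
2. *$E(x,y)=0$ whenever $x\le0\le y$.*
3. *For $\theta\in[0,1]$, the point $(\theta,-\theta)$ minimizes $E$ on $[-1,\theta]\times[-\theta,1]$.*
4. *$G(1,0)=b-d$, $\;G(0,-1)=-a-d$ and $G(1,-1)=-d$.*

*Proof.* Suppose first that $ab\le1$, so that $d=b-a$. Take $h=(1+ab)/2$ and

$$E(x,y)=-(h-a)x^+-(b-h)y^- .$$

Then $G_x$ falls from $h$ to $a$ at $x=0$, and $G_y$ falls from $b$ to $h$ at $y=0$. Since $a\le ab\le h\le1$, both $a/h$ and $h/b$ lie in $[a,1]$. This proves property 1, and the others are immediate.

Now suppose that $ab>1$. Put $h=a(a+d)$ and $\beta=b-a-d>0$. The identity $a^2(a+d)=b-d$ gives

$$
ah=b-d,\qquad h-\beta/a=1,\qquad h/a+\beta=b. \tag{9}
$$

In particular, $1<h<ab$. Define

$$X=\min\{x,ax\}\in[-1,a],\qquad Y=\min\{y,y/a\}\in[-1/a,1],$$

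$$G=h(X+Y)+\beta\,\psi(X,Y),\qquad \psi(X,Y)=XY+X^-Y^+ .$$

The derivatives of $\psi$ are

$$
\psi_X=\begin{cases}\min\{Y,0\},&X<0,\\ Y,&X\ge0,\end{cases}
\qquad
\psi_Y=\begin{cases}X,&Y<0,\\ X^+,&Y\ge0.\end{cases}
$$

Both are nondecreasing in both variables, with $\psi_X\in[-1/a,1]$ and $\psi_Y\in[-1,a]$. Factor the derivatives of $G$ as

$$G_x=X'(x)\cdot(h+\beta\psi_X),\qquad G_y=\big(aY'(y)\big)\cdot\frac{h+\beta\psi_Y}{a}.$$

In each product, the first factor is nonincreasing with values in $\{1,a\}$, and the second is nondecreasing. The second factors lie in $[1,b]$, because (9) gives

$$h-\beta/a=1,\qquad h+\beta\le h/a+\beta=b,\qquad (h-\beta)/a\ge1/a\ge1 .$$

This proves property 1.

Next,

$$E=-h(1-a)x^+-h(1/a-1)y^-+\beta\psi,\qquad \psi=X^+Y^++X^-Y^--x^+y^- .$$

Every term vanishes when $x\le0\le y$, which gives property 2. We have $\psi\ge-x^+y^-$, with equality at $(\theta,-\theta)$, which gives property 3. Finally, $G(1,0)=ah$, $G(0,-1)=-h/a$ and $G(1,-1)=ah-h/a-\beta$. Property 4 follows from the definitions of $h$ and $\beta$ and from (9). ∎

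The second lemma removes a small perturbation from all sets whose size is far from $N$, while preserving (2).

**Lemma 3.** *Let $h$ be as in Lemma 2, and let $\varepsilon>0$. There is $\tau=\tau(a,b,\varepsilon)>0$ with the following property. Let $T\ge1$ be an integer with $3T<N$. Let $F(S)=h|S|+p(S)$ belong to $\mathcal C(a,b)$, with all derivatives in $[a,b]$ and $|p|\le\tau T$. Then there is a function $f$ with all $w_j=1$ such that:*

1. *$f-F$ is constant on the sets with $\big||S|-N\big|\le T$.*
2. *$f(S)=f_0(|S|)$ whenever $p(S)=0$ or $\big||S|-N\big|\ge3T$, where $f_0$ does not depend on $p$.*
3. *$f\in\mathcal C(a,b)$ if $a=1$ or $b=1$, and $f\in\mathcal C(a-\varepsilon,b+\varepsilon)$ otherwise.*

*Proof.* **Case $a<1<b$.** Let $\sigma_-(t)$ equal $1$ for $t\le N-3T$ and $0$ for $t\ge N-T$. Let $\sigma_+(t)$ equal $0$ for $t\le N+T$ and $1$ for $t\ge N+3T$. Interpolate both linearly, and put $\sigma=1-\sigma_--\sigma_+$. Define

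$$f_0(0)=0,\qquad f_0(t+1)-f_0(t)=\sigma_-(t)+h\,\sigma(t)+ab\,\sigma_+(t),$$

$$f(S)=f_0(|S|)+\sigma(|S|)\,p(S).$$

Properties 1 and 2 hold, and $w_j=1$. For $t=|S|$ and $j\notin S$,

$$\rho_j(S)=\bar\rho_j(S)+\big(\sigma(t+1)-\sigma(t)\big)p(S+j),$$

where

$$\bar\rho_j(S)=\sigma_-(t)\cdot1+\sigma(t)\,\rho^F_j(S)+\sigma_+(t)\cdot ab$$

and $\rho^F$ denotes the derivative of $F$.

We claim that $\bar\rho$ satisfies (2). Let $U$ be uniform on $[0,1]$. Assign to $S$ the value $1$ if $U<\sigma_-(|S|)$, the value $ab$ if $U>1-\sigma_+(|S|)$, and the value $\rho^F_j(S)$ otherwise. The expected value is $\bar\rho_j(S)$. For $S\subseteq R\subseteq V-j$ and the same $U$, the values assigned to $S$ and $R$ form one of the pairs

$$(1,1),\quad(1,\rho^F_j(R)),\quad(1,ab),\quad(\rho^F_j(S),\rho^F_j(R)),\quad(\rho^F_j(S),ab),\quad(ab,ab).$$

In each pair, the second entry divided by the first lies in $[a,b]$. Taking expectations proves the claim.

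Now $\bar\rho_j\ge a$ and $|\rho_j-\bar\rho_j|\le\tau/2$. Thus $\rho_j$ and $\bar\rho_j$ differ by a relative error of at most $\tau/(2a)$. Property 3 follows for small $\tau$.

**Case $a=1<b$.** Here $1<h<b$. Let $\tau=\min\{|h-1|,|ab-h|\}$ and $t_\pm=N\pm2T$, and define

$$F_-(S)=ht_-+(|S|-t_-),\qquad F_+(S)=ht_++ab\,(|S|-t_+),$$

$$f=\max\{F_-,F,F_+\}.$$

Let $f_0$ be given by the same formula with $p=0$. We have

$$F-F_-=(h-1)(|S|-t_-)+p,\qquad F_+-F=(ab-h)(|S|-t_+)-p .$$

Hence $f=F_-$ for $|S|\le N-3T$, $f=F$ for $\big||S|-N\big|\le T$, and $f=F_+$ for $|S|\ge N+3T$. This gives properties 1 and 2, and $w_j=1$.

For property 3 we use a fact due to Lovász [13]. If $f_1$ and $f_2$ are supermodular and $f_1-f_2$ is increasing, then $\max\{f_1,f_2\}$ is supermodular. Indeed, the only nontrivial case has different maximizers at two sets $A$ and $B$, and then

$$f_1(A)+f_2(B)\le(f_1-f_2)(A\cup B)+f_2(A\cup B)+f_2(A\cap B)=f_1(A\cup B)+f_2(A\cap B).$$

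A maximum of functions with derivatives in $[1,b]$ again has derivatives in $[1,b]$. Therefore both $F-F_-$ and $F_+-\max\{F_-,F\}$ are increasing. Two applications of the fact show that $f$ is supermodular. Its derivatives lie in $[1,b]$, so $f\in\mathcal C(1,b)$.

**Case $a<1=b$.** Here $a<h<1$. Use the same $\tau$ and $F_\pm$, with $f=\min\{F_-,F,F_+\}$. The preceding argument, with the inequalities reversed, gives properties 1 and 2 and $w_j=1$. It also shows that $f$ is submodular with derivatives in $[a,1]$, so $f\in\mathcal C(a,1)$. ∎

*Proof of Theorem 3.* If $a<1<b$, we first move $a$ and $b$ slightly toward $1$. Since $d$ is continuous, the strict inequality in the hypothesis is preserved. We use the new parameters below, and choose $\varepsilon$ in Lemma 3 so small that the resulting function belongs to the original class. If $a=1$ or $b=1$, no change is needed. Put

$$\delta=d-a\mu-(b-d)\nu>0.$$

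**The instances.** Fix an integer $K\ge\max\{1,2b/\tau\}$ and a large integer $r$, to be chosen later. For an integer $m\to\infty$, set

$$L=(r+1)m,\qquad T=KL,\qquad N=6rT,\qquad n=2N,\qquad\theta=\frac{r-1}{r+1}.$$

Choose disjoint sets $P,Q\subseteq V$ of size $2rm$ uniformly at random. Define

$$x(S)=\frac{|S\cap P|}L-1\in[-1,\theta],\qquad y(S)=1-\frac{|Q\setminus S|}L\in[-\theta,1],$$

$$p(S)=L\,E\big(x(S),y(S)\big),\qquad F(S)=h|S|+p(S).$$

The derivatives of $F$ are

$$
\rho^F_j(S)=\begin{cases}
\int_0^1G_x\big(x(S)+t/L,\ y(S)\big)\,dt,&j\in P,\\[2pt]
\int_0^1G_y\big(x(S),\ y(S)+t/L\big)\,dt,&j\in Q,\\[2pt]
h,&\text{otherwise.}
\end{cases}
$$

Both $x(S)$ and $y(S)$ increase with $S$. By property 1 of Lemma 2, $F$ lies in $\mathcal C(a,b)$ and has derivatives in $[a,b]$. Moreover, $E(0,0)=0$ and $|E_x|,|E_y|\le b$, so $|p|\le2bL\le\tau T$. Let $f$ be the function supplied by Lemma 3.

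**The queries reveal nothing.** Call $S$ *balanced* if both $|S\cap P|$ and $|S\cap Q|$ lie in $[(r-1)m,(r+1)m]$. A balanced set satisfies

$$
-\frac2{r+1}\le x(S)\le0\le y(S)\le\frac2{r+1}, \tag{10}
$$

and hence $p(S)=0$.

Fix $S$ with $\big||S|-N\big|<3T$. Each of $|S\cap P|$ and $|S\cap Q|$ is hypergeometric with sample size $2rm$. Its mean $rm|S|/N$ is within $m/2$ of $rm$. Hoeffding's inequality [14] bounds the probability that such a variable deviates from its mean by at least $t$ by $2e^{-2t^2/(2rm)}$. Taking $t=m/2$, we find that $S$ is unbalanced with probability at most $4e^{-m/(4r)}$.

Fix the random bits of an algorithm making at most $q$ queries, and run it on the function $f_0(|S|)$. Its queries and its output do not depend on $(P,Q)$. With probability at least

$$
1-4(q+1)e^{-m/(4r)}, \tag{11}
$$

the output is balanced, and so is every query with $\big||S|-N\big|<3T$. On this event, property 2 of Lemma 3 shows that the run on $f$ is identical. Its output is therefore a balanced base.

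**Every balanced base violates the guarantee.** Let $S$ be a balanced base, with coordinates $(x_0,y_0)$. Form $O$ from $S$ by adding $P\setminus S$ and removing $S\cap Q$. Then restore the size to $N$ by adding or removing at most $2m$ elements outside $P\cup Q$. This is possible because $S$ and $V\setminus S$ each contain at least $N-4rm\ge2m$ such elements. We have

$$k:=|S\setminus O|=|O\setminus S|=\max\{|P\setminus S|,|S\cap Q|\}\in[\theta L,L].$$

The four relevant sets have the following sizes and coordinates.

| Set | Size | $(x,y)$ |
|---|---|---|
| $S$ | $N$ | $(x_0,y_0)$ |
| $O$ | $N$ | $(\theta,-\theta)$ |
| $S\cap O$ | $N-k$ | $(x_0,-\theta)$ |
| $S\cup O$ | $N+k$ | $(\theta,y_0)$ |

Since $k\le T$, the difference $f-F$ takes the same value on these four sets and on all bases. By property 3 of Lemma 2, the base $O$ is optimal.

We now use (10), the Lipschitz property of $E$, and property 4 of Lemma 2. With error terms that are uniform in $S$ and $m$,

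$$
\begin{aligned}
\Delta/L&=E(x_0,y_0)-E(\theta,-\theta)=d+O(1/r),\\
v/L&=hk/L+E(\theta,-\theta)-E(x_0,-\theta)=G(1,-1)-G(0,-1)+O(1/r)=a+O(1/r),\\
v'/L&=hk/L+E(\theta,y_0)-E(x_0,y_0)=G(1,0)+O(1/r)=b-d+O(1/r).
\end{aligned}
$$

Choose $r$ large enough that these estimates give $\Delta-\mu v-\nu v'\ge\delta L/2$.

Both $L$ and $m$ are now fixed multiples of $n$. For a small enough $c_0>0$ and all large $m$, we have $\delta L/2\ge c_0n$, and (11) is at least $1-e^{-c_0n}$ when $q\le e^{c_0n}$. These bounds hold for every choice of the random bits. Averaging over the bits and then fixing a suitable pair $(P,Q)$ completes the proof. ∎

The hard instances have $\overline w=\underline w=1$, and the violation is linear in $n$. The theorem therefore also rules out both forms of tolerance in Corollary 1, for small $\varepsilon$. Combining the three theorems gives the complete answer.

**Corollary 2.** *Fix $a<b$ and $\mu,\nu\ge0$. A base satisfying $\Delta\le\mu v+\nu v'+\varepsilon\overline w$ for every base $O$ can be found with a number of queries polynomial in $n$ and $1/\varepsilon$ if and only if*

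$$a\mu+(b-d)\nu\ge d .$$

*The algorithm is deterministic, and the lower bound holds for randomized algorithms. If $ab\le1$, the term $\varepsilon\overline w$ is unnecessary.*

## 5. Comparison of the performance guarantees

The endpoints of (7) give the optimal constants $\kappa_\cap=1+d/a$ and $\kappa_\cup=1-d/b$ in (4) and (5).

| | $\gamma\ge1-\alpha$ | $\gamma<1-\alpha$ |
|---|---|---|
| Optimal $\kappa_\cap$ | $\dfrac1{\gamma(1-\alpha)}$ | $\dfrac{1+\gamma(1-\alpha)}{\gamma(1-\alpha)\,[1+(1-\alpha)^2]}$ |
| Attained by | reverse greedy | Algorithm 1, $\lambda=b/a$ |
| Optimal $\kappa_\cup$ | $\gamma(1-\alpha)$ | $\dfrac{(1-\alpha)^2\,[1+\gamma(1-\alpha)]}{1+(1-\alpha)^2}$ |
| Attained by | forward greedy | Algorithm 1, $\lambda=a^2$ |

The first constant in (1) is thus the optimal local constant exactly when $\gamma\ge1-\alpha$. Of the two greedy algorithms, it is the reverse greedy that always attains it. In particular, the reverse greedy satisfies both bounds in (1). Wherever the comparison in [1, Section 4] favors the forward greedy guarantee, that same guarantee is available for the reverse greedy.

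The second constant in (1) cannot always be made local. For $1-\alpha\le\gamma<1$, it is strictly larger than $\gamma(1-\alpha)$, so no polynomial-query algorithm attains it in (5). For $\alpha=0$ and $\gamma<1$, on the other hand, it can be made local and also improved, from $1/(2-\gamma)$ to $(1+\gamma)/2$. This last case has a direct meaning for submodular maximization.

**Corollary 3.** *Let $0<c<1$. Consider maximizing an increasing submodular function $\phi$ of total curvature at most $c$ over the bases of a matroid. Up to the tolerance in Corollary 1, the largest $\kappa$ for which polynomially many queries suffice to find a base $A$ with*

$$\phi(A)\ge\kappa\,\phi(B)+(1-\kappa)\,\phi(A\cap B)\qquad\text{for every base }B$$

*is $\kappa=1-c/2$. Without a curvature bound, no $\kappa>1/2$ is attainable. Both impossibility statements hold under a cardinality constraint.*

*Proof.* Put $f(S)=-\phi(V\setminus S)$ and pass to the dual matroid, as in [1]. Then $\phi$ is increasing and submodular with curvature at most $c$ exactly when $f\in\mathcal C(1,1/(1-c))$. With $S=V\setminus A$ and $O=V\setminus B$, the displayed inequality is (5). Here $d=(b-1)/2$, so $1-d/b=1-c/2$. The uniform matroid of rank $n/2$ is its own dual. Letting $c\to1$ gives the statement without a curvature bound. ∎

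Without the term $\phi(A\cap B)$, the optimal constant is $1-c/e$ [2]. Locality therefore raises the unavoidable loss from $c/e$ to $c/2$. It also follows that the constant $1/2$ in the local search inequality of [8] cannot be improved by any polynomial-query method, including those that attain $1-1/e$ with the global reference.

Two questions remain open when $\gamma<1-\alpha$. The first is whether the purely multiplicative guarantee of Corollary 1 can be obtained with a query count independent of $\overline w/\underline w$. The second is whether one efficiently computable base can attain both optimal constants at once, as a minimizer of $w$ does when $\gamma\ge1-\alpha$.

## References

[1] O. Karaca, D. Tihanyi, M. Kamgarpour, Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid, arXiv:2103.01135.

[2] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.* 42 (2017).

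[3] R. Iyer, S. Jegelka, J. Bilmes, Curvature and optimal algorithms for learning and minimizing submodular functions, arXiv:1311.2110.

[4] M. Pedramfar, V. Aggarwal, The origin matters: optimal approximation for monotone submodular maximization with feasible queries, arXiv:2612.41940.

[5] K. Makarychev, Y. Makarychev, Certified algorithms: worst-case analysis and beyond, *ITCS* (2020).

[6] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan, Bilu–Linial stability, certified algorithms and the independent set problem, arXiv:1810.08414.

[7] V. Chatziafratis, T. Roughgarden, J. Vondrák, Stability and recovery for independence systems, arXiv:1705.00127.

[8] J. Lee, V. Mirrokni, V. Nagarajan, M. Sviridenko, Maximizing nonmonotone submodular functions under matroid or knapsack constraints, *SIAM J. Discrete Math.* 23 (2010).

[9] R. A. Brualdi, Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* 1 (1969).

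[10] Y. Filmus, J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, *SIAM J. Comput.* 43 (2014).

[11] H. Hassani, M. Soltanolkotabi, A. Karbasi, Gradient methods for submodular maximization, *NIPS* (2017).

[12] J. Vondrák, Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.* 42 (2013).

[13] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer (1983).

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
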